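# The Sampling Cost of Decomposable Weights in Reweighted Least Squares for Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares step of the IRLS-$p$ algorithm can be split over the columns of the unknown matrix, but its weight update uses the whole matrix. Mohan and Fazel asked whether weights built from local information could be used instead. We study the case where the weights come from a sum of penalties on $k$ columns each. The unknown is an $m\times n$ matrix of rank $r\le k$ with Gaussian factors, $m\le n$, and each column is observed through $q$ Gaussian measurements.

Fix $0<p\le1$, and take any such sum of polynomially many $p$-convex terms, chosen independently of the data. We show that, up to logarithmic factors, it needs $q\gtrsim m(r/k)^{2/p-1}$ to have the true matrix as its unique minimizer. For $k\le m^{p/2}$, a sum of Schatten-$p$ penalties over random overlapping groups attains this bound, again up to logarithmic factors. Overlap therefore saves only logarithms when $p=1$, and saves a power of $k/r$ when $p<1$.

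On these groups the reweighted algorithm does not share the saving. If $k\lesssim\sqrt{m/\log n}$ and $q\lesssim m/k$, its iterates from the least-norm start remain far from the true matrix, for every $0\le p\le1$ and every regularization schedule.

**Keywords:** Matrix Rank Minimization, Iterative Reweighted Least Squares, Distributed Algorithms, Lower Bounds

## 1. Introduction

In multi-task learning and decentralized sketching, the columns of a low-rank matrix $X_0\in\mathbb R^{m\times n}$ are measured separately, often at different sites. The recovery problem is

$$
\begin{array}{ll}\text{minimize}&\operatorname{rank}(X)\\ \text{subject to}&A_jx_j=b_j,\quad j=1,\dots,n,\end{array}\tag{1}
$$

where $x_j$ is the $j$th column of $X$, $A_j\in\mathbb R^{q\times m}$, and $b_j=A_jx_{0,j}$. A matrix satisfying the constraints is called *feasible*.

The Iterative Reweighted Least Squares algorithms IRLS-$p$ of Mohan and Fazel (2012) suit this setting in one respect. With the weight matrix acting on the left, each site can solve its own least squares problem. Forming the weight, however, requires all the columns. Mohan and Fazel (2012, Section 7.1) asked whether approximate, decomposable weights could make the whole iteration local. This paper examines how many measurements that costs.

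### 1.1 Decomposable weights for IRLS

Choose *groups* $S_1,\dots,S_N\subseteq\{1,\dots,n\}$ of at most $k$ columns each, and write $X_S$ for the submatrix with columns in $S$. Computing the IRLS-$p$ weight in each group and adding the results gives the following algorithm.

> **Data:** $A_j$, $b_j$, and groups that cover all the columns.
>
> Set $t=1$ and $W_j^0=I$ for all $j$.
>
> **while** not converged **do**
>
> 1. For each $j$, set $x_j^t=\operatorname{argmin}\{x^TW_j^{t-1}x:\ A_jx=b_j\}$.
> 2. Choose $\gamma^t>0$.
> 3. For each $j$, set $W_j^t=\sum_{a:\,j\in S_a}\big(X^t_{S_a}(X^t_{S_a})^T+\gamma^tI\big)^{p/2-1}$.
> 4. Increase $t$ by one.
>
> **Algorithm 1:** Decomposed IRLS-$p$ (dIRLS-$p$), $0\le p\le1$.

With one group containing every column, this is IRLS-$p$ applied to $X^T$. In general, site $j$ needs only the columns that share a group with it.

Disjoint groups are expensive. A rank-$r$ block of $k\ge r$ columns has at least $rm$ degrees of freedom, so recovering it in isolation requires $q\ge rm/k$. Overlapping groups let information pass between all the sites. The question is how much this helps.

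### 1.2 Contributions

Our results concern the Gaussian model of Section 2.

- **A lower bound for all decomposable $p$-convex objectives.** Any sum of polynomially many such terms, fixed independently of the data, needs $q\gtrsim m(r/k)^{2/p-1}$ up to logarithms (Theorem 3.3). The overlaps are arbitrary, and the terms need not be spectral functions or equal to one another. For $p=1$ they may be any even convex functions.

- **A matching construction.** Schatten-$p$ penalties on random groups have $X_0$ as their unique feasible minimizer once
$$q\ge m\big(C(r+\log n)/k\big)^{2/p-1}+Ck\log n$$
(Theorem 4.3). Each column lies in $O(k^2\log n)$ groups. For fixed $p$ and $k\le m^{p/2}$, this matches the lower bound up to logarithms. When $p=1$, Algorithm 1 recovers $X_0$ up to an error that vanishes with $\gamma$ (Corollary 4.4).

- **A lower bound for the algorithm.** Suppose that any two columns share at most a fraction $1/(2500k)$ of their groups. If $q\le cm/k$ and $k^2\log n\le cm$, then Algorithm 1 fails for every $p\in[0,1]$ and every sequence $\gamma^t$ (Theorem 5.2). In this range the random groups above satisfy the overlap condition.

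For example, take $m=n$, fixed $r$, $k=n^{1/4}$ and $p=1/2$. Ignoring logarithms, $n^{1/4}$ measurements per column are necessary and sufficient for a $p$-convex objective to identify $X_0$. On the groups that attain this bound, dIRLS-$p$ fails until $q$ is of order $n^{3/4}$. Up to a logarithm, that is already enough for dIRLS-1.

### 1.3 Related Work

Matrix IRLS was introduced by Mohan and Fazel (2012) and by Fornasier et al. (2011), who also noted the separability of the least squares step. Convergence rates were obtained by Kümmerle and Sigl (2018) and Kümmerle et al. (2026), with weights computed from the whole iterate. Aravkin et al. (2019) and Krämer (2021) constructed particular instances on which versions of IRLS fail. The failure in Section 5 occurs on typical instances.

The closest lower bounds are those of Oymak et al. (2015) and Mu et al. (2014) for combinations of norms. They are expressed through the Lipschitz constants or subgradients of the given norms. For block nuclear norms and dense Gaussian measurements, their method yields the sampling ratio $r/k$. Theorem 3.3 needs no such information about the terms, and it includes nonconvex objectives. Song and Parrilo (2023) proved a related geometric limitation on approximating the semidefinite cone by small semidefinite constraints.

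Problem (1) itself can be solved from far fewer measurements. Lee et al. (2021) analyze a centralized convex program. Moothedath and Vaswani (2022) give a decentralized method that needs about $r^2$ measurements per column for square, well-conditioned, incoherent matrices, up to logarithms. Their sites use consensus rounds to agree on an auxiliary $m\times r$ factor. Our lower bounds concern decomposable objectives and weights, and do not apply to such methods.

We borrow two tools. Lemma 3.1 is a known type of estimate for quasi-norms (see Litvak, 2000), and its tail bound uses the argument of Fernique (1970). In Appendix B we apply a random projection before a union bound, as in the margin bounds of Arriaga and Vempala (2006).

Section 2 describes the objectives and the model. Sections 3, 4 and 5 prove the three results, and Section 6 lists open questions.

**Notation.** Throughout, $2\le m\le n$ and $L=\log n$. We write $|x|$ for the Euclidean norm and $\|X\|$ for the spectral norm. The singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\|X\|_p^p=\sum_i\sigma_i(X)^p$. The number of singular values that are at least $t$ is $\operatorname{rk}_t(X)$. The null space of $A_j$ is $\mathcal N(A_j)$, and $P_j$ is the orthogonal projector onto its row space. The positive constants $c,C$ may change between occurrences. They are absolute, except in Section 3 and Appendix A, where they may depend on $p$ and $\delta$.

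## 2. Decomposable objectives

For $p>0$, consider

$$
\Phi_{p,\gamma}(X)=\sum_{a=1}^N\operatorname{Tr}\big(X_{S_a}X_{S_a}^T+\gamma I\big)^{p/2}.
$$

Its gradient in $x_j$ is $pW_jx_j$, with $W_j$ as in Algorithm 1. For fixed $\gamma$, the fixed points of the algorithm are therefore the stationary points of $\Phi_{p,\gamma}$ on the feasible set. The case $p=0$ corresponds to a sum of log-determinants. For $p>0$, setting $\gamma=0$ gives

$$
F_p(X)=\sum_{a=1}^N\|X_{S_a}\|_p^p.\tag{2}
$$

One might hope to improve on (2) with better local penalties, so we allow a much larger class.

**Definition 2.1** *Let $0<p\le1$. A continuous function $f$ with values in $[0,\infty)$ is* $p$-convex *if*

$$
f(\theta X+\theta'Y)\le|\theta|^pf(X)+|\theta'|^pf(Y)\qquad\text{whenever }|\theta|^p+|\theta'|^p\le1.
$$

*A* $(k,p)$-decomposable objective with $N$ terms *is a function $F(X)=\sum_{a=1}^Nf_a(X_{S_a})$, where $|S_a|\le k$ and each $f_a$ is $p$-convex. It* identifies *$X_0$ if $X_0$ is its unique feasible minimizer.*

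The $1$-convex functions are exactly the even convex functions that vanish at zero. The function $\|\cdot\|_p^p$ is $p$-convex because it is subadditive (McCarthy, 1967). The class is closed under positive combinations, finite maxima, and composition with linear maps.

**Gaussian model.** We take $X_0=G_1G_2^T$, with $G_1\in\mathbb R^{m\times r}$ and $G_2\in\mathbb R^{n\times r}$. The entries of $G_1,G_2,A_1,\dots,A_n$ are independent standard Gaussians.

We repeatedly use the following bounds (Davidson and Szarek, 2001). For a standard Gaussian $d\times d'$ matrix $G$ with $d\ge d'$, each of

$$
\sigma_1(G)\le\sqrt d+\sqrt{d'}+u,\qquad \sigma_{d'}(G)\ge\sqrt d-\sqrt{d'}-u\tag{3}
$$

fails with probability at most $e^{-u^2/2}$. Taking $d'=1$ bounds the length of a Gaussian vector.

## 3. A lower bound for decomposable objectives

We first show that a decomposable objective is no larger at a small multiple of Gaussian noise than at a typical rank-$r$ matrix. We then find such noise in the feasible set.

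Call a finite nonnegative function $\varphi$ a *$p$-gauge* if $\varphi(\theta x)=|\theta|^p\varphi(x)$ and $\varphi(x+y)\le\varphi(x)+\varphi(y)$. The next lemma is proved in Appendix A.

**Lemma 3.1** *Let $g$ be a centered Gaussian vector and $\varphi$ a $p$-gauge with $\mathbb P(\varphi(g)\le1)\ge\delta>0$. There is $C=C(p,\delta)$ such that $\mathbb E\varphi(g)\le C$ and*

$$\mathbb P\big(\varphi(g)>Cu^{p/2}\big)\le e^{-u}\qquad\text{for all }u\ge1.$$

**Lemma 3.2** *Let $F$ be $(k,p)$-decomposable with $N$ terms, where $r\le k\le n$. Suppose that $\mathbb P(F(X_0)\le t)\ge\delta$, where $0<\delta<1$. Let $H$ be a standard Gaussian $m\times n$ matrix, and put*

$$
\lambda^2=\frac{c\,r\,(r/k)^{2/p-1}}{\log(2N)}\tag{4}
$$

*with $c=c(p,\delta)$ sufficiently small. Then $\mathbb P(F(\lambda H)\le t)\ge1-\delta$.*

**Proof** Enlarge the groups so that each has exactly $k$ elements. Put

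$$
e_a=\mathbb E\big[f_a(X_{0,S_a})\mid F(X_0)\le t\big],\qquad K_a=\{Y:f_a(Y)\le2e_a\}.
$$

Then $\sum_ae_a\le t$, and Markov's inequality gives $\mathbb P(X_{0,S_a}\in K_a)\ge\delta/2$. A proper subspace contains $X_{0,S_a}$ with probability zero, so $K_a$ spans $\mathbb R^{m\times k}$. By $p$-convexity,

$$\varphi_a(Y)=\inf\{s^p:\ s>0,\ Y\in sK_a\}$$

is therefore a finite $p$-gauge. Moreover,

$$
\varphi_a(Y)<\tfrac12\quad\Longrightarrow\quad f_a(Y)\le\tfrac12f_a(2^{1/p}Y)\le e_a.\tag{5}
$$

Write $X_{0,S_a}=G_1\Gamma^T$, where $\Gamma$ is a standard Gaussian $k\times r$ matrix. With probability at least $\delta/4$ over $\Gamma$, the conditional probability of $\varphi_a(G_1\Gamma^T)\le1$ is at least $\delta/4$. For these $\Gamma$, Lemma 3.1 gives

$$\psi(\Gamma):=\mathbb E_{G_1}\varphi_a(G_1\Gamma^T)\le C.$$

The function $\psi$ is itself a $p$-gauge. A second application of Lemma 3.1 yields $\mathbb E\varphi_a(X_{0,S_a})\le C$.

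Now add $\ell=\lceil16k/r\rceil$ independent copies of $X_{0,S_a}$. The sum is $\widetilde G\widetilde\Gamma^T$, with standard Gaussian factors of width $\ell r$. By subadditivity,

$$\mathbb E\varphi_a(\widetilde G\widetilde\Gamma^T)\le Ck/r.$$

By (3), we have $\widetilde\Gamma\widetilde\Gamma^T\succeq kI$ with probability at least $1/2$. Given such a $\widetilde\Gamma$, the sum has the law of each of $\sqrt kH_{S_a}\pm H'$, where $H'$ is an independent centered Gaussian matrix. The average of these two matrices is $\sqrt kH_{S_a}$. Hence

$$
k^{p/2}\,\mathbb E\varphi_a(H_{S_a})\le4\,\mathbb E\varphi_a(\widetilde G\widetilde\Gamma^T)\le Ck/r.
$$

Markov's inequality, Lemma 3.1 and a union bound now show that, with probability at least $1-\delta$,

$$
\varphi_a(H_{S_a})\le C\,\frac kr\Big(\frac{\log(2N)}k\Big)^{p/2}\qquad\text{for all }a.
$$

With $\lambda$ as in (4), this gives $\varphi_a(\lambda H_{S_a})<1/2$ for all $a$. Summing (5) completes the proof. ■

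**Theorem 3.3** *For $0<p\le1$ and $0<\delta<1$ there is $c=c(p,\delta)>0$ with the following property. Let $F$ be a $(k,p)$-decomposable objective with $N$ terms, where $r\le k\le n$, chosen independently of $X_0$ and the $A_j$. In the Gaussian model, if*

$$
q+\log n\le\frac{c\,m\,(r/k)^{2/p-1}}{\log n\,\log(2N)},\tag{6}
$$

*then $F$ identifies $X_0$ with probability at most $\delta$.*

**Proof** Let $t$ be the smallest number with $\mathbb P(F(X_0)\le t)\ge\delta/4$. Then $\mathbb P(F(X_0)<t)\le\delta/4$. Take $\lambda$ from Lemma 3.2 with parameter $\delta/4$, and put $\lambda'=2^{1-1/p}\lambda$.

Condition on $X_0$, and consider the affine spaces

$$
\mathcal E_j=\{x:\ x\perp x_{0,j},\ A_jx=b_j\}.
$$

Each has dimension $m-1-q\ge1$ almost surely. Its law is invariant under the orthogonal maps that fix $x_{0,j}$. Let $\tau_j$ be its distance from the origin.

Draw independent radii $R_j$, each distributed as $\lambda'$ times the length of a standard Gaussian vector in $\mathbb R^{m-1}$. If $R_j\ge\tau_j$, choose $\tilde x_j$ uniformly among the points of $\mathcal E_j$ of length $R_j$. Otherwise choose it uniformly among the points of $x_{0,j}^\perp$ of that length. By invariance, given $X_0$, the vectors $\tilde x_j/\lambda'$ are independent standard Gaussians in the spaces $x_{0,j}^\perp$.

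Let $\xi_j$ be further independent standard Gaussians, and let $H^\pm$ have columns

$$\tilde x_j/\lambda'\pm\xi_jx_{0,j}/|x_{0,j}|.$$

Each of $H^+$ and $H^-$ is a standard Gaussian matrix, and $\widetilde X=2^{-1/p}(\lambda H^++\lambda H^-)$. With probability at least $1-3\delta/4$, we therefore have

$$
F(\widetilde X)\le\tfrac12F(\lambda H^+)+\tfrac12F(\lambda H^-)\le t\le F(X_0).
$$

Also $\widetilde X\ne X_0$, since corresponding columns are orthogonal and $X_0\neq0$.

It remains to check feasibility. Condition (6) makes $q+L$ a small multiple of $m$. By (3), with probability at least $1-\delta/4$, all $j$ satisfy

$$
|b_j|^2\le Cm(r+L)(q+L),\qquad \sigma_q\big(A_j|_{x_{0,j}^\perp}\big)\ge\tfrac12\sqrt m,\qquad R_j\ge\tfrac12\lambda'\sqrt m.
$$

The first two bounds give $\tau_j^2\le C(r+L)(q+L)$. Since $r+L\le3rL$, equations (4) and (6) imply $\tau_j\le R_j$ for all $j$. Thus $\widetilde X$ is feasible. ■

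For $p=1$, evenness can be dropped at a cost in probability. Suppose that the terms of $F$ are finite and convex, and apply the theorem to $F(X)+F(-X)-2F(0)$. Whenever this objective fails to identify $X_0$, the objective $F$ fails for $X_0$ or for $-X_0$. These two events are equally likely, so $F$ fails with probability at least $(1-\delta)/2$.

## 4. Performance guarantee for overlapping groups

We now show that the objective (2) attains the exponent $2/p-1$. By the *random design* we mean $N=\lceil C_1nkL\rceil$ independent, uniformly random $k$-subsets of the columns, drawn independently of the data. Here $C_1$ is a fixed, sufficiently large constant. The average number of groups per column is

$$D=Nk/n=O(k^2L).$$

The proof uses two lemmas. In both, $U\in\mathbb R^{m\times r}$ has orthonormal columns and $\Pi=I-UU^T$. The first says that errors invisible to the measurements create many singular values inside the groups. It is proved in Appendix B.

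**Lemma 4.1** *Fix $U$. Suppose that $k\ge C(r+L)$ and $CkL\le q\le m$, with $C$ sufficiently large, and put $t_*=\sqrt{q/m}/416$. With probability $1-O(n^{-2})$ over the $A_j$ and the random design, the following holds. For every $J\subseteq\{1,\dots,n\}$ and every choice of unit vectors $\hat z_j\in\mathcal N(A_j)$, $j\in J$,*

$$
\sum_{a=1}^N\operatorname{rk}_{t_*}\big(\Pi\widehat Z_{S_a\cap J}\big)\ge\frac{D|J|}{16}.
$$

The second lemma converts these singular values into an increase of the penalty on one group.

**Lemma 4.2** *Let $0<p\le1$ and $r\le\beta\le k$. Suppose that $V\in\mathbb R^{r\times k}$ has columns of length at most $\sqrt\beta$ and satisfies $\|V\|\le4\sqrt k$. Suppose also that $\sigma_r(V_R)\ge\sqrt k/4$ whenever $R$ omits $\lfloor k/1000\rfloor$ columns.*

*For $Z\in\mathbb R^{m\times k}$, put $\zeta_j=\min(|z_j|,\sqrt\beta)$, and obtain $\widetilde Z$ by shortening column $j$ of $Z$ to length $\zeta_j$. Then*

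$$
\|UV+Z\|_p^p-\|V\|_p^p\ \ge\ \frac1{102}\int_0^{\sqrt\beta}\operatorname{rk}_t(\Pi\widetilde Z)\,d(t^p)-C\Big(\frac\beta k\Big)^{1-p/2}\sum_j\zeta_j^p.
$$

**Proof** Write $X=UV+Z$. We treat the first $r$ singular values and the remaining ones separately.

*The first $r$ singular values.* Let $V'$ have column $v_j+U^Tz_j$ if $|z_j|\le\sqrt\beta$, and column zero otherwise. Then $\sigma_i(X)\ge\sigma_i(V')$, and

$$\|VV^T-V'V'^T\|_1\le3\sqrt\beta\sum_j\zeta_j.$$

Every eigenvalue $\mu$ of $VV^T$ is at least $k/16$. For any $\mu'\ge0$ it satisfies

$$\mu^{p/2}-\mu'^{p/2}\le\mu^{p/2-1}|\mu-\mu'|\le16k^{p/2-1}|\mu-\mu'|.$$

Mirsky's inequality, $\sum_i|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_1$, now gives

$$
\|V\|_p^p-\sum_{i\le r}\sigma_i(X)^p\le48k^{p/2-1}\sqrt\beta\sum_j\zeta_j\le48\Big(\frac\beta k\Big)^{1-p/2}\sum_j\zeta_j^p.\tag{7}
$$

*The remaining singular values.* Write $\widetilde Z=Z\Theta$, where $\Theta$ is a diagonal contraction equal to one on the unshortened columns. Put $\widetilde X=X\Theta=UV\Theta+\widetilde Z$. Let $R$ omit the $\lfloor k/1000\rfloor$ columns with the largest $\zeta_j$, and let $\epsilon=\max_{j\in R}\zeta_j$. Then

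$$
\epsilon^p\le\frac{1000}k\sum_j\zeta_j^p.\tag{8}
$$

Fix $0<t\le\sqrt\beta$. We construct two subspaces of $\mathbb R^k$.

At most $\|\widetilde Z\|_F^2/k$ singular values of $\widetilde Z$ exceed $\sqrt k$. There is thus a subspace $\mathcal W$ with

$$
\dim\mathcal W\ge\operatorname{rk}_t(\Pi\widetilde Z)-\|\widetilde Z\|_F^2/k
$$

on which $|\Pi\widetilde Zw|\ge t|w|$ and $|\widetilde Zw|\le\sqrt k|w|$. In particular, $|U^T\widetilde Xw|\le5\sqrt k|w|$ on $\mathcal W$.

Next, there is a subspace $\mathcal V$ with

$$
\dim\mathcal V\ge r-\min\big(r,\,10^4k\epsilon^2/t^2\big)
$$

on which $|\widetilde Zv|\le t|v|/100$ and $|U^T\widetilde Xv|\ge\sqrt k|v|/5$. If $\epsilon=\sqrt\beta$, we may take $\mathcal V=\{0\}$. Otherwise no column in $R$ has been shortened, and $\|\widetilde Z_R\|_F^2\le k\epsilon^2$. Start with the row space of $V_R$, extended by zeros to $\mathbb R^k$. Restrict $\widetilde Z$ to this space, and discard the singular directions with singular value above $t/100$. What remains has the stated properties, since $\sqrt k/4-t/100\ge\sqrt k/5$.

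For $v\in\mathcal V$ and $w\in\mathcal W$, applying $U^T$ and $\Pi$ gives

$$
|\widetilde X(v+w)|\ge\max\Big\{\sqrt k\Big(\frac{|v|}5-5|w|\Big),\ t\Big(|w|-\frac{|v|}{100}\Big)\Big\}\ge\frac t{102}(|v|+|w|).
$$

For the last step, use the first expression if $|v|\ge50|w|$ and the second otherwise. The sum $\mathcal V+\mathcal W$ is therefore direct. Since $\sigma_i(X)\ge\sigma_i(\widetilde X)$, we obtain

$$
\operatorname{rk}_{t/102}(X)-r\ge\operatorname{rk}_t(\Pi\widetilde Z)-\frac{\|\widetilde Z\|_F^2}k-\min\Big(r,\frac{10^4k\epsilon^2}{t^2}\Big).\tag{9}
$$

Now insert (9) into

$$
\sum_{i>r}\sigma_i(X)^p\ge\frac1{102}\int_0^{\sqrt\beta}\big(\operatorname{rk}_{t/102}(X)-r\big)_+\,d(t^p).
$$

The second term on the right of (9) integrates to at most $(\beta/k)\sum_j\zeta_j^p$. The third integrates to at most $2r(100\epsilon\sqrt{k/r})^p$, which by (8) is at most $C(r/k)^{1-p/2}\sum_j\zeta_j^p$. Together with (7), this proves the lemma. ■

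**Theorem 4.3** *There are absolute constants $C_0,c>0$ with the following property. Let $0<p\le1$, and suppose that*

$$
m\Big(\frac{C_0(r+\log n)}k\Big)^{2/p-1}+C_0k\log n\le q\le m.\tag{10}
$$

*In the Gaussian model with the random design, with probability at least $1-1/n$, each column lies in between $D/2$ and $2D$ groups and every feasible $X$ satisfies*

$$
F_p(X)-F_p(X_0)\ge cD\Big(\frac qm\Big)^{p/2}\sum_{j=1}^n\min\big(|x_j-x_{0,j}|,\sqrt m\big)^p.\tag{11}
$$

*In particular, $F_p$ identifies $X_0$.*

**Proof** Condition (10) implies $k\ge C_0(r+L)$ and $m\ge C_0kL$. For $C_0$ large it also implies $N\le n^2$. The bounds on the number of groups per column follow from Chernoff's inequality.

Write

$$X_0/\sqrt m=UV,\qquad V=(G_1^TG_1/m)^{1/2}G_2^T.$$

By (3), with probability $1-O(n^{-2})$ the square root has its eigenvalues in $[1/2,2]$, and all columns satisfy $|v_j|^2\le\beta:=48(r+L)$.

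For a fixed group, the corresponding block of $G_2$ has norm at most $2\sqrt k$, except with probability $e^{-k/32}$. After a fixed set of $\lfloor k/1000\rfloor$ rows is deleted, its smallest singular value is at least $\sqrt k/2$, again except with probability $e^{-k/32}$. There are at most $e^{k/64}$ such sets. A union bound shows that every $V_{S_a}$ satisfies the hypotheses of Lemma 4.2 with probability $1-O(n^{-2})$.

Assume these events and the conclusion of Lemma 4.1. Their total failure probability is at most $1/n$, since (10) forces $n$ to be large.

Let $X$ be feasible, and put $Z=(X-X_0)/\sqrt m$. Then $z_j\in\mathcal N(A_j)$. Define $\zeta_j$ and $\widetilde Z$ as in Lemma 4.2. For $\eta>0$, let $J_\eta=\{j:\zeta_j\ge\eta\}$, and put $\hat z_j=z_j/|z_j|$ for $j\in J_\eta$. Deleting or shortening columns cannot increase any singular value. Hence

$$
\sum_a\operatorname{rk}_{t_*\eta}(\Pi\widetilde Z_{S_a})\ge\sum_a\operatorname{rk}_{t_*}(\Pi\widehat Z_{S_a\cap J_\eta})\ge\frac{D|J_\eta|}{16}.
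$$

Integrating over $\eta$ gives

$$
\sum_a\int_0^{\sqrt\beta}\operatorname{rk}_t(\Pi\widetilde Z_{S_a})\,d(t^p)\ge\frac{Dt_*^p}{16}\sum_j\zeta_j^p.
$$

We now sum Lemma 4.2 over the groups:

$$
m^{-p/2}\big(F_p(X)-F_p(X_0)\big)\ge D\Big[c\Big(\frac qm\Big)^{p/2}-C\Big(\frac\beta k\Big)^{1-p/2}\Big]\sum_j\zeta_j^p.
$$

By (10), we have $(q/m)^{p/2}\ge(C_0/48)^{1/2}(\beta/k)^{1-p/2}$. For $C_0$ large, the negative term is at most half the positive one. Since $\beta\ge1$, inequality (11) follows. ■

If $k\le m^{p/2}$, the first term in (10) dominates the second. For fixed $p$, Theorems 3.3 and 4.3 then agree up to powers of $\log n$.

The constants in Theorem 4.3 do not depend on $p$, so we may also take $p=1/\log n$ and $k=\lceil eC_0(r+\log n)\rceil$. The resulting objective identifies $X_0$ from $O((r+\log n)\log n)$ measurements per column.

For $p=1$ the guarantee passes to the algorithm.

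**Corollary 4.4** *Let $p=1$, and assume the hypotheses and conclusions of Theorem 4.3. Run Algorithm 1 with $\gamma^t=\gamma>0$. The iterates are bounded, and every cluster point $\bar X$ satisfies*

$$
\sum_j\min\big(|\bar x_j-x_{0,j}|,\sqrt m\big)\le Cn\sqrt{\gamma m/q}.
$$

**Proof** We use the descent argument of Mohan and Fazel (2012, Section 3.1). Write $\Phi=\Phi_{1,\gamma}$. Concavity of $M\mapsto\operatorname{Tr}M^{1/2}$ and the optimality condition $W_j^tx_j^{t+1}\perp\mathcal N(A_j)$ give

$$
\Phi(X^t)-\Phi(X^{t+1})\ge\tfrac12\sum_j(x_j^{t+1}-x_j^t)^TW_j^t(x_j^{t+1}-x_j^t).
$$

Every column lies in a group, so the iterates are bounded and the weights are uniformly positive definite. Thus $X^{t+1}-X^t\to0$, and every cluster point is stationary.

The function $\Phi(X)=\sum_a\|[X_{S_a},\sqrt\gamma I]\|_1$ is convex, so $\Phi(\bar X)\le\Phi(X_0)$. Also

$$F_1\le\Phi-N(m-k)\sqrt\gamma\le F_1+Nk\sqrt\gamma.$$

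It follows that $F_1(\bar X)-F_1(X_0)\le Dn\sqrt\gamma$. Now apply (11). ■

## 5. dIRLS-$p$: A lower bound for every schedule

For $p<1$, Theorem 4.3 describes the global minimizer only. We now show that Algorithm 1 can miss it on typical instances. The algorithm starts from the columns $g_j=P_jx_{0,j}$, which are nearly orthogonal when $q$ is small. The decomposed weights keep them nearly orthogonal.

In this section put

$$\kappa=1/2500,\qquad \nu=\kappa/k,\qquad \hat g_j=g_j/|g_j|.$$

Call a family of groups of size at most $k$ *spread* if it covers the columns and, for all $i\ne j$, at most a fraction $\nu$ of the groups containing $j$ also contain $i$.

**Lemma 5.1** *Suppose that the groups are spread, that all $g_j$ are nonzero, and that*

$$
|\langle\hat g_i,\hat g_j\rangle|\le\nu,\qquad|P_j\hat g_i|^2\le\nu\qquad(i\ne j).\tag{12}
$$

*Then, for any $0\le p\le1$ and any positive $\gamma^t$, every iterate of Algorithm 1 has columns $x_j=|g_j|(\hat g_j+y_j)$ with*

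$$
y_j\in\mathcal N(A_j),\qquad|y_j|\le\sqrt\nu,\qquad|\langle y_j,\hat g_l\rangle|\le\nu\quad\text{for all }l.\tag{13}
$$

**Proof** The first iterate has $y_j=0$. Suppose that the current iterate satisfies (13), and put $u_i=\hat g_i+y_i$. Since $y_i\perp\hat g_i$, we have

$$1\le|u_i|^2\le2,\qquad |\langle u_i,u_l\rangle|\le4\nu\quad(i\ne l).$$

Any $k$ of these vectors have Gram matrix at least $I/2$. For $|S|\le k$, the projector $E_S$ onto the span of $\{u_i:i\in S\}$ therefore satisfies

$$
E_S\preceq2\sum_{i\in S}u_iu_i^T.\tag{14}
$$

Fix $j$, and put $Q=I-P_j$. Write $\operatorname{avg}_S$ for the average over the groups containing $j$, and define

$$\bar T=Q(\operatorname{avg}_SE_S)Q.$$

*Bounds on $\bar T$.* For $i\ne j$, let $\pi_i$ be the fraction of these groups that contain $i$. Then $\pi_i\le\nu$ and $\sum_i\pi_i\le k$. Put $M=\sum_{i\ne j}\pi_iu_iu_i^T$. Its nonzero eigenvalues are those of the matrix $(\langle u_i,u_l\rangle\pi_l)_{i,l}$, so the row sums of that matrix give

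$$\|M\|\le2\nu+4k\nu\le6\kappa.$$

By (14), $\bar T\preceq2y_jy_j^T+2QMQ$. For $l\ne j$, we have $\hat g_l^TM\hat g_l\le\nu+4k\nu^2$ and $|P_j\hat g_l|^2\le\nu$. Consequently,

$$
\|\bar T\|\le14\kappa,\qquad
\hat g_l^T\bar T\hat g_l\le2\nu^2+4(\nu+4k\nu^2)+24\kappa\nu\le5\nu\quad(l\ne j).\tag{15}
$$

*The weight applied to the current column.* Scaling a weight does not change the update. We may thus use

$$W=\operatorname{avg}_S\big(I+X_SX_S^T/\gamma\big)^{p/2-1}.$$

The matrix $T=Q(I-W)Q$ satisfies $0\preceq T\preceq\bar T$.

There is a positive random variable $\tau$ such that

$$(1+\mu/\gamma)^{p/2-1}=\mathbb E\,\frac{\tau}{\tau+\mu}\qquad(\mu\ge0).$$

For $p=0$, take $\tau=\gamma$. For $p>0$, take $\tau=\gamma(1+s)$, where $s>0$ has density proportional to $s^{p/2-1}/(1+s)$. This is the usual integral formula for a negative power.

For a group $S\ni j$, let $K=X_{S\setminus j}X_{S\setminus j}^T$. The Sherman–Morrison formula gives

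$$
\tau(\tau I+X_SX_S^T)^{-1}u_j=\alpha_{S,\tau}(u_j-f_{S,\tau}),
$$

where

$$
\alpha_{S,\tau}=\frac1{1+x_j^T(\tau I+K)^{-1}x_j},\qquad f_{S,\tau}=K(\tau I+K)^{-1}u_j.
$$

The vector $f_{S,\tau}$ lies in the range of $E_S$. By (14),

$$|f_{S,\tau}|\le|E_{S\setminus j}u_j|\le6\sqrt{\kappa\nu}.$$

The last inequality also shows that $x_j^T(\tau I+K)^{-1}x_j$ lies between $|x_j|^2/(2\tau)$ and $|x_j|^2/\tau$. Hence, with $\alpha_\tau=(1+|x_j|^2/\tau)^{-1}$, we have $\alpha_\tau\le\alpha_{S,\tau}\le2\alpha_\tau$.

Averaging over $S$ and $\tau$ gives $Wu_j=\alpha u_j-f$, where $0<\mathbb E\alpha_\tau\le\alpha\le1$. For every vector $v$,

$$
|\langle v,Qf\rangle|\le12\alpha\sqrt{\kappa\nu}\,\operatorname{avg}_S|E_SQv|\le12\alpha\sqrt{\kappa\nu}\,(v^T\bar Tv)^{1/2}.\tag{16}
$$

*The update.* The new column is $|g_j|(u_j+d)$, where $d\in\mathcal N(A_j)$ and $QW(u_j+d)=0$. Equivalently,

$$
d=-\alpha y_j+e,\qquad e=Qf+Td.
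$$

By (15) and (16),

$$|d|\le\frac{1+45\kappa}{1-14\kappa}\,\alpha\sqrt\nu\le2\alpha\sqrt\nu.$$

The Cauchy–Schwarz inequality for the form $T$ then gives $|\langle v,Td\rangle|\le8\alpha\sqrt{\kappa\nu}\,(v^T\bar Tv)^{1/2}$. Adding (16) and using (15), we get

$$
|e|\le75\kappa\alpha\sqrt\nu\le\alpha\sqrt\nu,\qquad
|\langle\hat g_l,e\rangle|\le45\sqrt\kappa\,\alpha\nu\le\alpha\nu\quad(l\ne j).
$$

The new value of $y_j$ is $(1-\alpha)y_j+e$. It lies in $\mathcal N(A_j)$, so it is orthogonal to $\hat g_j$. By the last two bounds it satisfies (13). ■

**Theorem 5.2** *There is an absolute constant $c>0$ with the following property. Suppose that*

$$
q\le cm/k,\qquad k^2\log n\le cm.\tag{17}
$$

*Let $X_0$ be any matrix with nonzero columns, independent of the Gaussian matrices $A_j$. With probability at least $1-1/n$, for every spread family of groups, every $0\le p\le1$ and every sequence $\gamma^t>0$, the iterates of Algorithm 1 satisfy*

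$$
|x_j^t|\le|x_{0,j}|/30\qquad\text{for all }j\text{ and }t.
$$

*Under (17), the random design is spread with probability at least $1-1/n$.*

**Proof** Put $\rho=C(q+L)/m$ and $\hat x_j=x_{0,j}/|x_{0,j}|$. The projector $P_j$ is uniformly distributed among projectors of rank $q$. Hence, by (3), a unit vector $w$ independent of $A_j$ satisfies $|P_jw|^2\le\rho$ with probability $1-O(n^{-4})$.

The component of $\hat g_j$ along $\hat x_j$ has length $|P_j\hat x_j|$, and the remaining component has a uniformly random direction in $\hat x_j^\perp$. With probability $1-O(n^{-4})$, therefore,

$$
|\langle\hat g_j,w\rangle|\le\sqrt\rho\,|\langle\hat x_j,w\rangle|+C\sqrt{L/m}.
$$

Apply these estimates first with $w=\hat x_i$, for all $i$ and $j$. After enlarging the constant in $\rho$, they give $|\langle\hat g_j,\hat x_i\rangle|\le2\sqrt\rho$. Then apply them with $w=\hat g_i$, for $i\ne j$. With probability at least $1-1/n$, we obtain

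$$
|g_j|^2\le\rho|x_{0,j}|^2,\qquad|P_j\hat g_i|^2\le\rho,\qquad|\langle\hat g_i,\hat g_j\rangle|\le2\rho+C\sqrt{L/m}.
$$

For $c$ small, (17) now implies $\rho\le\nu$ and (12). Lemma 5.1 gives

$$|x_j^t|^2\le2\nu|x_{0,j}|^2\le|x_{0,j}|^2/900.$$

In the random design, every column lies in at least $D/2$ groups with probability $1-O(n^{-2})$. The number of groups containing a given pair is binomial with mean at most $Dk/n\le\nu D/12$. By Chernoff's inequality, it exceeds $\nu D/2$ with probability at most $2^{-\nu D/2}$. This is at most $n^{-4}$ because $C_1$ is large. A union bound over the pairs finishes the proof. ■

The schedule in Theorem 5.2 need not be monotone, and it may be chosen with knowledge of $X_0$. Whenever (10) and (17) both hold, with high probability $X_0$ is the unique feasible minimizer of $F_p$, while every iterate of dIRLS-$p$ has relative error at least $29/30$ in every column.

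## 6. Conclusions and future directions

In the Gaussian model, for fixed $p$ and $r\le k\le m^{p/2}$, the best sampling ratio $q/m$ for a $(k,p)$-decomposable objective of polynomial size is $(r/k)^{2/p-1}$, up to logarithms. Convex objectives gain essentially nothing from overlapping groups, while nonconvex ones gain a power of $k/r$. On the random groups that realize this gain, decomposed IRLS still needs a sampling ratio of order $1/k$, whatever the value of $p$. The choice $p=1$ comes within a factor $O(r+\log n)$ of that limit.

### 6.1 Future directions

**Groups that are not spread.** Theorem 5.2 does not cover families in which some pairs of columns share many groups, such as sliding windows. We do not know whether some such family lets dIRLS-$p$ approach the bound of Theorem 3.3.

**Penalties that use local data.** Theorem 3.3 requires an objective chosen independently of the measurements. Its proof does not apply when each term may depend on the $A_j$ and $b_j$ of its own group.

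**Matrix completion.** Our probabilistic arguments use rotation invariance. It remains to determine whether sampling individual entries leads to the same exponents.

## Appendix A. Proof of Lemma 3.1

Let $h(t)=\mathbb P(\varphi(g)\le t)$, and let $g'$ be an independent copy of $g$. Put $M=\lceil8/\delta\rceil$. Each of the vectors

$$g\cos(\pi i/M)+g'\sin(\pi i/M),\qquad0\le i<M,$$

has the law of $g$. Both $g$ and $g'$ are linear combinations of any two of them, with coefficients of absolute value at most $1/\sin(\pi/M)\le M/2$. If two of them have gauge at most $t$, then $\varphi(g)\le Mt$ and $\varphi(g')\le Mt$. Taking the expected number with gauge at most $t$ gives

$$
Mh(t)\le1+Mh(Mt)^2.
$$

While $\delta\le h(t)\le3/4$, this yields

$$h(Mt)^2\ge\tfrac78h(t)\ge\tfrac76h(t)^2.$$

Iterating from $t=1$, we find $t_0=t_0(\delta)$ with $h(t_0)\ge3/4$.

Define $t_{i+1}=2^{p/2}t_i+t_0$. If $\varphi(g')\le t_0$ and $\varphi(g)>t_{i+1}$, then both of the independent vectors $(g\pm g')/\sqrt2$ have gauge above $t_i$. Therefore

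$$
\tfrac34\big(1-h(t_{i+1})\big)\le\big(1-h(t_i)\big)^2.
$$

Induction gives $\frac43(1-h(t_i))\le3^{-2^i}$, and $t_i\le C2^{ip/2}$. These imply the tail bound. Integrating the tail bound gives the bound on the expectation. ■

## Appendix B. Proof of Lemma 4.1

Put $s=\sqrt{q/m}/13$, so that $t_*=s/32$. We first prove a property of the measurements, then treat one random group, and finally pass to the $N$ sampled groups.

**Step 1: Few null spaces come close to a given subspace.** Call $j$ *exceptional* for a subspace $\mathcal Y$ if some unit vector of $\mathcal N(A_j)$ is at distance less than $s$ from $\operatorname{Ran}(U)+\mathcal Y$. We claim that, with probability $1-O(n^{-2})$,

$$
\text{every }\mathcal Y\text{ of dimension }\ell\le k\text{ has at most }C\ell mL/q\text{ exceptional indices}.\tag{18}
$$

Replacing $\mathcal Y$ by $\Pi\mathcal Y$, it is enough to consider orthonormal frames $Y\in\mathbb R^{m\times\ell}$ orthogonal to $U$. In the spectral norm, this set of frames has a $1/(12\sqrt m)$-net of size at most $e^{C'm\ell L}$.

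For a fixed frame, the events

$$\sigma_{r+\ell}(A_j[U,Y])<\sqrt q/2$$

are independent over $j$. Since $r+k\le q/16$, each has probability at most $e^{-q/32}$ by (3). The probability that at least $h$ of them occur is at most

$$n^he^{-qh/32}\le e^{-qh/64}.$$

Take $h=\lfloor128C'\ell mL/q\rfloor+1$. A union bound over the net leaves failure probability at most $e^{-q/128}$ for each $\ell$, including $\ell=0$. We also have $\|A_j\|\le3\sqrt m$ for all $j$, except with probability $ne^{-m/2}$.

On these events, every frame $Y$ satisfies $\sigma_{r+\ell}(A_j[U,Y])\ge\sqrt q/4$ for all but at most $h-1$ indices. Take an index $j$ where this holds, and a unit vector $z\in\mathcal N(A_j)$. If $y$ is the projection of $z$ onto $\operatorname{Ran}[U,Y]$, then

$$
\tfrac14\sqrt q\,(1-|z-y|)\le|A_jy|=|A_j(y-z)|\le3\sqrt m\,|z-y|.
$$

Hence $|z-y|\ge s$, which proves (18).

**Step 2: One random group.** Assume (18). Fix a nonempty $J$ and unit vectors $\hat z_j\in\mathcal N(A_j)$, $j\in J$. Let $S$ be a fresh, uniformly random $k$-subset. Call $j\in S\cap J$ *isolated* if it is not exceptional for the span of the other $\hat z_i$, $i\in S\cap J$.

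Draw the elements of $S$ one at a time. Suppose that $\ell$ of the first $k-1$ lie in $J$. The last element is then an isolated element of $J$ with conditional probability at least

$$\big(|J|-\ell-C\ell mL/q\big)/n.$$

We have $\mathbb E\ell\le k|J|/n$, and the hypotheses give $(1+CmL/q)k/n\le1/2$. By symmetry, the expected number of isolated elements is at least $k|J|/(2n)$.

Suppose that there are $h$ isolated elements. Each of their vectors $\Pi\hat z_j$ is at distance at least $s$ from the span of the others. The diagonal entries of the inverse Gram matrix are the inverse squares of these distances, so its trace is at most $h/s^2$. At least $h/2$ singular values are therefore at least $s/2$. With $Y=\Pi\widehat Z$, we conclude that

$$
\mathbb E_S\operatorname{rk}_{s/2}(Y_{S\cap J})\ge\frac{k|J|}{4n}.\tag{19}
$$

**Step 3: The sampled groups.** A net over the matrices $Y$ would force the number of groups per column to grow with $m$. We avoid this by reducing the number of rows first.

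Put $d=100k$. Let $\mathcal M$ be an $s/(16\sqrt k)$-net of the ball of radius $2$ in $\mathbb R^d$, with $|\mathcal M|\le e^{CkL}$. Fix a nonempty $J$ and a matrix $Y'$ with columns in $\mathcal M$, indexed by $J$, such that

$$
\mathbb E_S\operatorname{rk}_{s/8}(Y'_{S\cap J})\ge\frac{k|J|}{8n}.\tag{20}
$$

The counts $\operatorname{rk}_{s/8}(Y'_{S_a\cap J})$ are independent and lie in $[0,k]$. By Chernoff's inequality,

$$
\sum_a\operatorname{rk}_{s/8}(Y'_{S_a\cap J})\ge\frac{D|J|}{16},\tag{21}
$$

except with probability $\exp(-N|J|/(64n))$. There are at most $(n|\mathcal M|)^h$ pairs $(J,Y')$ with $|J|=h$. Since $N\ge C_1nkL$ and $C_1$ is large, with probability $1-O(n^{-2})$ condition (20) implies (21) for all pairs at once. Fix groups with this property.

Now take any $J$ and $Y$ from Step 2. Let $G\in\mathbb R^{d\times m}$ have independent $N(0,1/d)$ entries. By (3), on a fixed subspace of dimension at most $k$, the map $G$ changes all lengths by a factor in $[1/2,2]$, except with probability $2e^{-8k}$. The hypotheses give $N\le n^2$ and $k\ge CL$. A union bound and Markov's inequality therefore provide one $G$ with both of the following properties:

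1. The length bound holds for every column of $Y$, and on the column space of every $Y_{S_a\cap J}$.
2. The subsets $S$ for which it fails on the column space of $Y_{S\cap J}$ contribute at most half of the expectation in (19).

Round the columns of $GY$ to $\mathcal M$, and call the result $Y'$. On any $k$ columns, rounding changes each singular value by at most $s/16$. Property 2 and (19) then imply (20), so (21) holds. Finally, property 1 gives

$$
\operatorname{rk}_{s/32}(Y_{S_a\cap J})\ge\operatorname{rk}_{s/16}(GY_{S_a\cap J})\ge\operatorname{rk}_{s/8}(Y'_{S_a\cap J}).
$$

Summing over $a$ proves the lemma. ■
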